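# Analysis of saddle-point preconditioners in the Euclidean inner product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loghin and Wathen proved that suitable block-triangular preconditioners give mesh-independent GMRES convergence in the natural inner product of a stable mixed method. They left open whether this holds for standard, Euclidean GMRES. We answer the question for the Oseen problem on a convex polygon with quasi-uniform meshes of size $h$. Precondition from the right, using the pressure mass matrix and a linear velocity solver of small but fixed Euclidean accuracy. If the initial guess satisfies the discrete constraint, the relative residual after $k$ steps is $O(k^{-\alpha})$ for every $\alpha<1$, uniformly in $h$. No exponent above one is possible under the algebraic hypotheses of the proof. For arbitrary initial guesses, the worst-case step count over Loghin and Wathen's class, with small inner accuracy $\delta$ and a fixed tolerance, has exact order $1+\log(1+\delta/h)$.

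## 1 Introduction

A mixed finite element method produces a family of linear systems with matrices

$$K=\begin{pmatrix}F&B^t\\B&0\end{pmatrix},\qquad F\in\mathbb R^{n_1\times n_1},\quad B\in\mathbb R^{n_2\times n_1},\quad n=n_1+n_2. \tag{1.1}$$

Its stability is measured by a symmetric positive-definite matrix $H=\operatorname{diag}(H_1,H_2)$. We assume throughout the Babuška–Brezzi conditions with a coercive, possibly nonsymmetric, leading block:

$$|\mathbf v^tF\mathbf x|\le C_1\|\mathbf v\|_{H_1}\|\mathbf x\|_{H_1},\qquad |\mathbf q^tB\mathbf x|\le C_1\|\mathbf q\|_{H_2}\|\mathbf x\|_{H_1}, \tag{1.2a}$$

$$\|B^t\mathbf q\|_{H_1^{-1}}\ge C_2\|\mathbf q\|_{H_2},\qquad \mathbf x^tF\mathbf x\ge C_3\|\mathbf x\|_{H_1}^2. \tag{1.2b}$$

The preconditioners of interest are

$$P_L=\begin{pmatrix}P_1&0\\B&-\rho^{-1}P_2\end{pmatrix},\qquad P_R=\begin{pmatrix}P_1&B^t\\0&-\rho^{-1}P_2\end{pmatrix},\qquad \rho>0. \tag{1.3}$$

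The main result of Loghin and Wathen [13, Theorems 11–14] concerns a sufficiently accurate $P_1$, a $P_2$ that is field-of-values (FOV) equivalent to the Schur complement, and a large enough $\rho$. GMRES then converges independently of $n$, provided it uses the $H$-inner product for $P_L^{-1}K$ and the $H^{-1}$-inner product for $KP_R^{-1}$.

Standard codes use the Euclidean norm $\|\cdot\|$ instead. Experiments in [13] with $P_1=F$ gave almost the same iteration counts in both settings, and that paper closes by asking why. We study this question under the standing assumption

$$C_4^{-1}\|\mathbf x\|\le\|\mathbf x\|_{H_1}\le\kappa\|\mathbf x\|,\qquad C_4^{-1}\|\mathbf y\|\le\|\mathbf y\|_{H_2}\le C_4\|\mathbf y\|. \tag{1.4}$$

The $C_i$ are independent of $n$, but $\kappa$ is not. For incompressible flow on quasi-uniform meshes, (1.4) holds with $\kappa=O(h^{-1})$ after a common scaling of all matrices.

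Block-triangular preconditioning of the Oseen problem was analyzed through eigenvalues by Elman and Silvester [7], and through weighted fields of values by Klawonn and Starke [10]. The recent extension of [13] by Chen and Greif [4] also works in weighted norms. Southworth, Sivas and Rhebergen [19] reduce GMRES to the Schur complement problem when one block is inverted exactly.

For inexact blocks, the best Euclidean estimate known to us comes from norm equivalence, as in Sarkis and Szyld [18] and Graham, Pembery and Spence [8]. Here it reads

$$\|\mathbf r^k\|\le C\kappa\,\theta^k\|\mathbf r^0\|,\qquad\theta<1, \tag{1.5}$$

which allows the step count to grow like $\log h^{-1}$. Weighted and Euclidean GMRES can indeed behave very differently; see Cai and Zou [3] and Matalon and Spillane [15].

We prove the following, for every fixed $\rho>0$.

* **Mesh independence at fixed inner accuracy.** Suppose a Euclidean regularity condition holds and $\|I-FP_1^{-1}\|$ is below a fixed threshold. With right preconditioning and an initial guess satisfying the constraint, $\|\mathbf r^k\|\le Ck^{-\alpha}\|\mathbf r^0\|$ with $C$ and $\alpha>0$ independent of $\kappa$ (Theorem 7). For the Oseen problem on a convex polygon, with quasi-uniform meshes and $P_2=H_2$, every $\alpha<1$ is allowed (Theorem 13). This is our main result.
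* **General initial guesses.** Under the hypotheses of [13], with small inner accuracy $\delta$, the factor $\kappa$ in (1.5) can be replaced by $1+\delta\kappa$ (Theorem 5). For left preconditioning, $\kappa$ can further be replaced by a quantity depending on the data.
* **Limits.** An example with $\rho=1$ shows that the exponent in Theorem 7 cannot exceed one (Theorem 8). For the Oseen problem the worst-case step count implied by Theorem 5 is attained (Theorem 14), and the restriction on the initial guess cannot be dropped (Theorem 15).

The paper is organized as follows. Section 2 fixes notation and hypotheses. Section 3 contains the algebraic results, and section 4 applies them to incompressible flow.

## 2 Preliminaries

### 2.1 Definitions and standard results

For symmetric positive-definite $G,G'$ we write $\langle\mathbf x,\mathbf v\rangle_G=\mathbf v^tG\mathbf x$ and

$$\|X\|_{G,G'}=\max_{\mathbf v\ne\mathbf 0}\frac{\|X\mathbf v\|_{G'}}{\|\mathbf v\|_G},\qquad\|X\|_G=\|X\|_{G,G}.$$

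Recall that $\|X^t\|_{G^{-1}}=\|X\|_G$. The dual form of the first part of (1.4) is

$$\kappa^{-1}\|\mathbf x\|\le\|\mathbf x\|_{H_1^{-1}}\le C_4\|\mathbf x\|. \tag{2.1}$$

Put $T_R=KP_R^{-1}$, $T_L=P_L^{-1}K$, $S=BF^{-1}B^t$ and $\widehat S=BP_1^{-1}B^t$. The transpose of $T_L$ is the matrix $T_R$ built from $F^t,P_1^t,P_2^t$. We use this to pass from right to left preconditioning.

The residuals of unrestarted Euclidean GMRES for $T\in\{T_L,T_R\}$, in exact arithmetic, satisfy

$$\|\mathbf r^k\|=\min\{\|p(T)\mathbf r^0\|:\ \deg p\le k,\ p(0)=1\}. \tag{2.2}$$

We write $\tilde{\mathbf r}^k$ for the minimizer in the natural norm, which is $\|\cdot\|_H$ for $T_L$ and $\|\cdot\|_{H^{-1}}$ for $T_R$.

Generic positive constants $C,c$ may depend on $\rho$ and on the constants in the hypotheses. They never depend on $n$, $\kappa$ or $k$. They are independent of $\delta$ except in Theorem 8.

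### 2.2 Admissible and regular blocks

Fix $0<\beta_1<\beta_2$.

**Definition 1 (Admissibility).** *Nonsingular $P_1,P_2$ are right-admissible with accuracy $\delta$ if*

$$\|I-FP_1^{-1}\|_{H_1^{-1}}\le\delta,\qquad\langle\widehat SP_2^{-1}\mathbf y,\mathbf y\rangle_{H_2^{-1}}\ge\beta_1\|\mathbf y\|^2_{H_2^{-1}}\ \ \forall\mathbf y,\qquad\|\widehat SP_2^{-1}\|_{H_2^{-1}}\le\beta_2.$$

*They are left-admissible if $P_1^t,P_2^t$ are right-admissible for $K^t$.*

For small $\delta$ these are the hypotheses on the blocks in [13, Theorems 13, 14]. The case $\delta=0$ is that of [13, Theorems 11, 12].

**Definition 2 (Regularity).** *Let $W=B^tP_2^{-1}BF^{-1}$ and $0<\phi<\pi/2$. The pair $(K,P_2)$ is $\phi$-regular, with constants $M,L\ge1$ independent of $n$, if*

$$\|W\|\le M,\qquad\|(I+sW)^{-1}\|\le M\quad\text{for } s\ge0, \tag{2.3}$$

$$\|(I+sW)^{-1}\|\le L\quad\text{for } s\in\mathbb C,\ |s|\ge L,\ |\arg s|\le\phi. \tag{2.4}$$

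**Remark 1.** By a Neumann series, (2.3) alone implies (2.4) with $\phi=1/(2M+2)$ and $L=2M$. Condition (2.3) is a discrete $H^2$-regularity statement for the penalized problem. The link between elliptic regularity and $L^2$ preconditioning goes back to Manteuffel and Parter [14].

## 3 Saddle-point preconditioners

### 3.1 Some useful results

Let $E=I-FP_1^{-1}$ and $\mathbf z=(\mathbf x,\mathbf y)$. Block substitution gives

$$T_R\mathbf z=(\mathbf x-E\mathbf v,\ BP_1^{-1}\mathbf v),\qquad\mathbf v=\mathbf x+\rho B^tP_2^{-1}\mathbf y, \tag{3.1}$$

$$(I-T_L)\mathbf z=(\mathbf w,\ \mathbf y+\rho P_2^{-1}B\mathbf w),\qquad\mathbf w=(I-P_1^{-1}F)\mathbf x-P_1^{-1}B^t\mathbf y. \tag{3.2}$$

**Lemma 1.** *Let $\|E\|_{H_1^{-1}}\le\delta_1:=C_3^2/(2C_1^2)$. Then*

$$\|P_1^{-1}\|_{H_1^{-1},H_1}\le\frac2{C_3},\qquad\mathbf f^tP_1^{-1}\mathbf f\ge\frac{C_3}{2C_1^2}\|\mathbf f\|^2_{H_1^{-1}},\qquad\mathbf q^t\widehat S\mathbf q\ge\frac{C_2^2C_3}{2C_1^2}\|\mathbf q\|_{H_2}^2.$$

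*For a right-admissible pair, also $\|P_2^{-1}\|_{H_2^{-1},H_2}\le\beta_3:=2\beta_2C_1^2/(C_2^2C_3)$.*

**Proof.** By (1.2), $\|F^{-1}\|_{H_1^{-1},H_1}\le C_3^{-1}$ and $\mathbf f^tF^{-1}\mathbf f\ge C_3C_1^{-2}\|\mathbf f\|^2_{H_1^{-1}}$. The first two bounds follow from $P_1^{-1}=F^{-1}(I-E)$, and the third by taking $\mathbf f=B^t\mathbf q$. For the last, write $P_2^{-1}=\widehat S^{-1}(\widehat SP_2^{-1})$. □

The next result is the FOV estimate of [13], with the inner product scaled in the manner of [10] so that every $\rho$ is covered.

**Lemma 2.** *There is $\delta_0\in(0,\delta_1]$, independent of $\rho$ and $n$, with the following property. For each $\rho>0$ there are $\tau_0>0$ and $\theta\in(0,1)$ such that*

$$\|(I-\tau_0T_R)^k\|_{H^{-1}}\le C\theta^k,\qquad\|(I-\tau_0T_L)^k\|_H\le C\theta^k$$

*for all right-admissible, respectively left-admissible, pairs of accuracy $\delta\le\delta_0$.*

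**Proof.** By transposition it suffices to treat $T_R$. Set

$$\xi=\frac{2C_1}{C_3},\qquad\tau=\frac{\beta_1}{8\xi^2},\qquad\delta_0=\min\Big\{\delta_1,\frac{\tau\xi}{C_1\beta_3}\Big\}\le\frac12,\qquad G=\operatorname{diag}(H_1^{-1},\tau\rho H_2^{-1}).$$

With $a=\|\mathbf x\|_{H_1^{-1}}$ and $b=\rho\|\mathbf y\|_{H_2^{-1}}$, (3.1) and Lemma 1 give

$$\langle T_R\mathbf z,\mathbf z\rangle_G\ge(1-\delta)a^2-(\delta C_1\beta_3+\tau\xi)ab+\tau\beta_1b^2\ge\tfrac14a^2+\tfrac12\tau\beta_1b^2\ge c\|\mathbf z\|_G^2.$$

Moreover $\|T_R\|_G\le C$. As in [6], the choice $\tau_0=c/C^2$ gives $\|I-\tau_0T_R\|_G^2\le1-c^2/C^2$. The norms $\|\cdot\|_G$ and $\|\cdot\|_{H^{-1}}$ are uniformly equivalent. □

**Lemma 3.** *Let $\|P_i^{-1}\|_{H_i^{-1},H_i}\le C$ for $i=1,2$.*

*(i) If $\|I-FP_1^{-1}\|_{H_1^{-1}}\le\delta$, then $\|(I-T_R)\mathbf z\|\le C(1+\delta\kappa)\|\mathbf z\|_{H^{-1}}$.*

*(ii) If $\|I-P_1^{-1}F\|_{H_1}\le\delta$, then $\|(I-T_L)\mathbf z\|_H\le C(\delta\|\mathbf x\|_{H_1}+\|\mathbf y\|)$.*

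**Proof.** In (3.1) we have $\|\mathbf v\|_{H_1^{-1}}\le C\|\mathbf z\|_{H^{-1}}$. By (2.1), $\|E\mathbf v\|\le\kappa\delta\|\mathbf v\|_{H_1^{-1}}$. Also $\|\mathbf y-BP_1^{-1}\mathbf v\|\le C\|\mathbf z\|_{H^{-1}}$. This proves (i), and (ii) is read off from (3.2). □

### 3.2 General initial residuals

We now insert a factor $1-z$ in the residual polynomial, a device used in [19] for exact blocks.

**Theorem 4.** *Under the hypotheses of Lemma 3(i), the two GMRES methods for $T_R$, started from the same $\mathbf r^0$, satisfy*

$$c\|\tilde{\mathbf r}^k\|_{H^{-1}}\le\|\mathbf r^k\|\le C(1+\delta\kappa)\|\tilde{\mathbf r}^{k-1}\|_{H^{-1}}.$$

*Under those of Lemma 3(ii), the two methods for $T_L$ satisfy*

$$c\|\mathbf r^k\|\le\|\tilde{\mathbf r}^k\|_H\le C(1+\delta\kappa)\|\mathbf r^{k-1}\|.$$

**Proof.** The lower bounds follow from minimality, (1.4) and (2.1). For the upper bounds, note that $(I-T_R)\tilde{\mathbf r}^{k-1}$ and $(I-T_L)\mathbf r^{k-1}$ are competitors at step $k$, and apply Lemma 3. □

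**Remark 2.** For $P_1=F$ the two residual histories agree up to a constant factor and one step. This case is close to [19]. It needs no FOV hypothesis, so it covers the norm-equivalent preconditioner tested in [13, section 4.2].

**Theorem 5.** *Let $\delta\le\delta_0$ and $\rho>0$. For a right-admissible pair and every $\mathbf r^0$,*

$$\|\mathbf r^k\|\le C(1+\delta\kappa)\,\theta^k\|\mathbf r^0\|. \tag{3.3}$$

*For a left-admissible pair and $\mathbf r^0=P_L^{-1}(\mathbf f,\mathbf g)$,*

$$\|\mathbf r^k\|\le C\big(1+\delta\kappa(\mathbf f)\big)\theta^k\|\mathbf r^0\|,\qquad\kappa(\mathbf f):=\frac{\|\mathbf f\|}{\|\mathbf f\|_{H_1^{-1}}}\le\kappa, \tag{3.4}$$

*where $\kappa(\mathbf 0):=0$.*

**Proof.** Take $p(z)=(1-z)(1-\tau_0z)^{k-1}$ in (2.2). Lemmas 2 and 3(i) give (3.3).

For (3.4), the first block of $\mathbf r^0$ is $\mathbf x=P_1^{-1}\mathbf f$. Lemma 1, applied to the transposes, gives

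$$c\|\mathbf f\|^2_{H_1^{-1}}\le\mathbf f^t\mathbf x\le\|\mathbf f\|\,\|\mathbf x\|,\qquad\|\mathbf x\|_{H_1}\le C\|\mathbf f\|_{H_1^{-1}}.$$

Hence $\|\mathbf x\|_{H_1}\le C\kappa(\mathbf f)\|\mathbf x\|$. Now use Lemma 3(ii) and then Lemma 2. □

### 3.3 Right preconditioning at fixed accuracy

For fixed $\delta$, the bound (3.3) still grows with $\kappa$. To remove this growth we continue $(I+sT_R)^{-1}\mathbf r^0$ analytically from $s=0$ to $s=\infty$. Deriving iterations from such continuations is classical [17], as is sublinear convergence when the spectrum touches the origin [16]. The point here is that the resolvent is controlled on particular vectors, although $\|T_R\|$ may be as large as $\delta\kappa$.

Write $R(\sigma)=(I+(\sigma-1)\rho W)^{-1}$. We shall use the identity

$$\sigma\rho WR(\sigma)=\rho WR(\sigma)+I-R(\sigma). \tag{3.5}$$

**Lemma 6.** *Let $(K,P_2)$ be $\phi$-regular and $0<\alpha<2\phi/\pi$. There is a function $\sigma(z)$, analytic for $|z|<1$ and continuous for $|z|\le1$, $z\ne1$, with real Taylor coefficients and $\sigma(0)=1$, such that*

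$$|\sigma|\ge\max\{\tfrac34,\ c|1-z|^{-\alpha}\},\qquad\|R(\sigma)\|\le C,\qquad\|\sigma^{-1}R(\sigma)\|\le3M.$$

**Proof.** Let $\eta=1/(2\rho M^2+2M+2)\le1/4$. For real $\sigma_0\ge1$, (2.3) and (3.5) give $\sigma_0\rho\|WR(\sigma_0)\|\le1/(2\eta)$. A Neumann series then gives $\|R(\sigma)\|\le2M$ and $|\sigma|\ge3/4$ on

$$\Sigma_1=\{\sigma:\ |\sigma-\sigma_0|\le\eta\sigma_0\text{ for some }\sigma_0\ge1\}.$$

For a large enough $L_1\ge L$, (2.4) gives $\|R(\sigma)\|\le L$ on

$$\Sigma_2=\{\sigma:\ |\sigma|\ge L_1,\ |\arg\sigma|\le\alpha\pi/2\}.$$

The two bounds on $R$ in the statement therefore hold on $\Sigma_1\cup\Sigma_2$.

Put $\zeta=(1-z)^{-1}$, so that $\operatorname{Re}\zeta\ge1/2$. With $a=\min\{\alpha,\eta/4\}$ and a small $\epsilon\in(0,1/2]$, define

$$\sigma(z)=(1-\epsilon)\zeta^a+\epsilon\zeta^\alpha.$$

The arguments of the two terms have the same sign and modulus at most $\alpha\pi/2<\pi/2$. Thus $|\arg\sigma|\le\alpha\pi/2$, and $|\sigma|$ is at least the modulus of either term. In particular $|\sigma|\ge\epsilon|1-z|^{-\alpha}$, and $\sigma\in\Sigma_2$ whenever $|\zeta|^a\ge2L_1$.

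Otherwise $\zeta$ lies in a fixed bounded set, and we choose $\epsilon$ so that $|\sigma-\zeta^a|\le\eta/2$ there. For $\sigma_0=\max\{1,|\zeta|^a\}$, the logarithm of $\zeta^a/\sigma_0$ has real part in $[-a\log2,0]$ and imaginary part of modulus at most $a\pi/2$. Hence $|\zeta^a-\sigma_0|\le2a\sigma_0\le\eta\sigma_0/2$, and $\sigma\in\Sigma_1$. □

**Theorem 7.** *Let $(K,P_2)$ be $\phi$-regular, let $\|P_2\|_{H_2,H_2^{-1}}\le C_5$, and let*

$$\|I-FP_1^{-1}\|\le\frac1{8M}.$$

*Let $\rho>0$ and $0<\alpha<2\phi/\pi$. If $\mathbf r^0=(\mathbf f,B\mathbf w)$, then Euclidean GMRES for $KP_R^{-1}$ satisfies*

$$\|\mathbf r^k\|\le Ck^{-\alpha}\big(\|\mathbf f\|+\|F\mathbf w\|\big),\qquad k\ge1.$$

*In particular, $\|\mathbf r^k\|\le Ck^{-\alpha}\|\mathbf r^0\|$ for every $\mathbf r^0=(\mathbf f,\mathbf 0)$.*

**Proof.** Let $\sigma=\sigma(z)$ be as in Lemma 6. Put $s=\sigma-1$, $R=R(\sigma)$ and $N=\|\mathbf f\|+\|F\mathbf w\|$. Suppose that $(I+sT_R)(\mathbf x,\mathbf y)=\mathbf r^0$. With $\mathbf v$ as in (3.1) and $\mathbf u=(I-E)\mathbf v$, this means

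$$\sigma\mathbf x-sE\mathbf v=\mathbf f,\qquad\mathbf y+sBF^{-1}\mathbf u=B\mathbf w. \tag{3.6}$$

Applying $\rho B^tP_2^{-1}$ to the second equation gives

$$\mathbf x=(I+s\rho W)\mathbf u+E\mathbf v-\rho WF\mathbf w.$$

Substitution in the first equation gives

$$\sigma(I+s\rho W)\mathbf u=\mathbf f-E\mathbf v+\sigma\rho WF\mathbf w.$$

Since $\mathbf v=\mathbf u+E\mathbf v$, identity (3.5) yields

$$\mathbf v-(I-\sigma^{-1}R)E\mathbf v=\sigma^{-1}\big[R\mathbf f+(\rho WR+I-R)F\mathbf w\big].$$

Now $\|(I-\sigma^{-1}R)E\|\le(1+3M)/(8M)\le1/2$, so $\|\mathbf v\|\le CN/|\sigma|$. By (3.6) and $|s|\le\frac73|\sigma|$, also $\|\mathbf x\|\le CN/|\sigma|$. Finally, (1.2b), (1.4) and (2.1) give

$$\|\mathbf y\|\le C\|P_2^{-1}\mathbf y\|_{H_2}\le C\|B^tP_2^{-1}\mathbf y\|=C\rho^{-1}\|\mathbf v-\mathbf x\|\le CN/|\sigma|.$$

The case $\mathbf f=\mathbf w=\mathbf 0$ shows that $I+sT_R$ is invertible. Therefore

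$$\mathbf U(z)=\big(I+(\sigma(z)-1)T_R\big)^{-1}\mathbf r^0=\sum_{j\ge0}\mathbf U_jz^j$$

is analytic in the unit disc and continuous on its closure, with $\mathbf U(1)=\mathbf 0$ and

$$\|\mathbf U(z)\|\le CN|1-z|^\alpha.$$

Expand in a Neumann series near $z=0$, where $\sigma-1=O(z)$. This shows that $\mathbf U_0=\mathbf r^0$ and that, for $j\ge1$, $\mathbf U_j$ is a real linear combination of $T_R\mathbf r^0,\dots,T_R^j\mathbf r^0$. The Fejér mean

$$\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)\mathbf U_j=\frac1{2\pi}\int_{-\pi}^\pi\mathbf U(e^{it})\Phi_k(t)\,dt$$

is thus a competitor in (2.2). The Fejér kernel satisfies $0\le\Phi_k(t)\le\min\{k+1,\ \pi^2/((k+1)t^2)\}$. Since $\alpha<1$,

$$\|\mathbf r^k\|\le CN\int_0^\pi t^\alpha\Phi_k(t)\,dt\le CNk^{-\alpha}.\qquad□$$

### 3.4 Lower bounds

Both constructions below use the matrix

$$T(\mu,\delta)=\begin{pmatrix}1-\delta&-\delta\\(1-\delta)\mu&(1-\delta)\mu\end{pmatrix}.$$

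The first shows that the algebraic rate in Theorem 7 cannot be replaced by a geometric one, even for admissible blocks.

**Theorem 8.** *Let $0<\delta\le1/2$ and $\rho=1$. For every $k\ge1$ there are $K,P_1,P_2$ with the following properties.*

* *$C_1=\dots=C_4=1$, $C_5=2$ and $\|I-FP_1^{-1}\|=\delta$.*
* *$(K,P_2)$ is $\phi$-regular for every $\phi<\pi/2$, with $M=2$ and $L=1/\cos\phi$.*
* *$P_1,P_2$ are right-admissible with accuracy $\delta$, for $\beta_1=1/4$ and $\beta_2=3/2$.*
* *For some $\mathbf r^0=(\mathbf f,\mathbf 0)\neq\mathbf 0$ we have $\|\mathbf r^k\|\ge c(\delta)\,k^{-1}\|\mathbf r^0\|$.*

**Proof.** On $\mathbb R^{2k}$, with basis $\mathbf e_0,\dots,\mathbf e_{2k-1}$, let $J$ be the nilpotent forward shift and $D=\operatorname{diag}(2^j)$. Take

$$F=H_1=\operatorname{diag}(D^2,I),\quad B=(D\ \ 0),\quad H_2=I,\quad P_2^{-1}=I-\tfrac12J,\quad E=\operatorname{diag}(\tfrac\delta2I,\delta J).$$

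With $\gamma=1-\delta/2$ we have $\widehat S=\gamma I$ and $W=\operatorname{diag}(I-J,0)$. Also

$$\|(I+s(I-J))^{-1}\|\le(|1+s|-|s|)^{-1}\le1/\cos(\arg s).$$

The first three properties follow.

Let $\mathbf f=(\mathbf f_1,\mathbf e_0)$ with $\mathbf f_1=k^{-1/2}\sum_{j<k}\mathbf e_j$, so that $\|\mathbf r^0\|=\sqrt2$. Let $p$ be the GMRES polynomial and $\varepsilon=\|\mathbf r^k\|$. By (3.1), with $DP_2^{-1}\mathbf y$ as pressure variable, the two velocity blocks of $p(T_R)\mathbf r^0$ are

$$\psi(I-J)\mathbf f_1\quad\text{and}\quad p(I-\delta J)\mathbf e_0,\qquad\text{where }\psi(\mu)=[p(T(\mu,\delta/2))]_{11}.$$

Their entries are the coefficients of the polynomials $\psi(1-z)k^{-1/2}\sum_{j<k}z^j$ and $p(1-\delta z)$, both of degree less than $2k$. Each coefficient vector has norm at most $\varepsilon$.

Evaluating the second polynomial and its derivative at $z=1/2$ gives $|p(\gamma)|+|p'(\gamma)|\le C\varepsilon$. The derivative of the first at $z=1$ has modulus at most $(2k)^{3/2}\varepsilon$. As $\psi(0)=p(\gamma)$, it follows that $|\psi'(0)|\le Ck\varepsilon$.

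On the other hand,

$$[(z-T(\mu,\delta/2))^{-1}]_{11}=\Big(z-\gamma+\frac{\delta\gamma\mu}{2(z-\gamma\mu)}\Big)^{-1}.$$

Differentiating Cauchy's formula at $\mu=0$ gives

$$\psi'(0)=-\frac{\delta\gamma}{4\pi i}\oint\frac{p(z)\,dz}{z(z-\gamma)^2}=-\frac\delta{2\gamma}\big(1-p(\gamma)+\gamma p'(\gamma)\big).$$

Hence $1\le Ck\varepsilon$. □

We say that GMRES *stagnates for $k$ steps* if $\mathbf r^k=\mathbf r^0\ne\mathbf 0$. Equivalently, $(\mathbf r^0)^tT^i\mathbf r^0=0$ for $1\le i\le k$. This condition is unchanged when $T$ is transposed.

**Lemma 9.** *Let $0<\delta\le1/2$ and $P_1=F/(1-\delta)$. Let $\mathbf g_1,\dots,\mathbf g_k$ be $H_2^{-1}$-orthonormal, with*

$$\rho SP_2^{-1}\mathbf g_j=\mu_j\mathbf g_j,\qquad0\le\mu_j\le\bar\mu,\qquad|\mu_i-\mu_j|\ge d|i-j|/k,\quad d>0.$$

*Suppose that $\|\rho B^tP_2^{-1}\mathbf g\|\ge\Lambda\|\mathbf g\|_{H_2^{-1}}$ on their span. There is $A=A(\bar\mu,d,C_4)$ such that, if $\delta\Lambda\ge A^k$, then GMRES for $T_R$ stagnates for $k$ steps from some $\mathbf r^0$.*

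**Proof.** Let $Y=(\mathbf g_1\cdots\mathbf g_k)$, $X=\rho B^tP_2^{-1}Y$ and $\gamma=1-\delta$. By (3.1),

$$T_R^i(X\mathbf a,Y\mathbf b)=\big(X(T^{(i)}_{11}\mathbf a+T^{(i)}_{12}\mathbf b),\ Y(T^{(i)}_{21}\mathbf a+T^{(i)}_{22}\mathbf b)\big).$$

Here $T^{(i)}_{lm}$ is diagonal with entries $[T(\mu_j,\delta)^i]_{lm}$, so $\|T^{(i)}_{lm}\|\le C^k$ for $i\le k$.

By the Cayley–Hamilton theorem, $[T(\mu,\delta)^i]_{12}=-\delta\pi_{i-1}(\mu)$, where

$$\pi_{-1}=0,\qquad\pi_0=1,\qquad\pi_i=\gamma(1+\mu)\pi_{i-1}-\gamma\mu\pi_{i-2}.$$

Thus $\deg\pi_l=l$, and summing the recurrence gives

$$\mu\pi_l=\gamma^{-1}\pi_{l+1}+(\gamma^{-1}-1)(\pi_1+\dots+\pi_l)-\pi_0.$$

Multiplication by $\mu$ therefore has norm at most $8$ for the norm $|\sum c_l\pi_l|_*=\sum2^l|c_l|$. Also

$$\prod_{i\ne j}|\mu_i-\mu_j|\ge(d/k)^{k-1}(j-1)!\,(k-j)!\ge(d/2e)^{k-1}.$$

So the Lagrange polynomials for the nodes $\mu_j$ have $*$-norm at most $C^k$. Their coefficients in the basis $\pi_l$ form the inverse of the matrix $V=(\pi_{i-1}(\mu_j))_{i,j}$. Hence $\|V^{-1}\|\le C^k$.

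Seek $\mathbf r^0=(X\mathbf a,Y\mathbf b)$ with $\mathbf b=(1,\dots,1)^t$ and $\mathbf a=\delta^{-1}(X^tX)^{-1}\mathbf c$. Then $\|\mathbf a\|\le\|\mathbf c\|/(\delta\Lambda^2)$, and the stagnation conditions become $V\mathbf c=\mathbf N(\mathbf c)$, where

$$N_i(\mathbf c)=\delta^{-1}\mathbf c^tT_{11}^{(i)}\mathbf a+\mathbf b^tY^tY(T_{21}^{(i)}\mathbf a+T_{22}^{(i)}\mathbf b).$$

Since $\|Y\|\le C_4$, there is $A_0\ge1$ with

$$\|V^{-1}\mathbf N(\mathbf c)\|\le A_0^k\Big(1+\frac{\|\mathbf c\|}{\delta\Lambda^2}+\frac{\|\mathbf c\|^2}{\delta^2\Lambda^2}\Big).$$

If $\delta\Lambda\ge3A_0^k$, then $V^{-1}\mathbf N$ maps the ball of radius $3A_0^k$ into itself. Brouwer's theorem gives a solution. □

**Theorem 10.** *There is $A>1$, depending only on $C_1,\dots,C_4,\beta_1,\beta_2,\rho$, with the following property. Let $0<\delta\le1/2$, and suppose the $k$th largest singular value of $B$ is at least $A^k/\delta$. Then there is a right-admissible pair of accuracy $\delta$ for which GMRES stagnates for $k$ steps from some $\mathbf r^0$. The same holds for left preconditioning.*

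**Proof.** Choose a $k$-dimensional space $\mathcal Q$ on which $\|B^t\mathbf q\|\ge(A^k/\delta)\|\mathbf q\|$, and an $H_2^{-1}$-orthonormal basis $\mathbf g_j$ of $S\mathcal Q$. Define

$$Z\mathbf g_j=\big(\beta_1+(\beta_2-\beta_1)j/k\big)\mathbf g_j,$$

and let $Z=\beta_1I$ on the $H_2^{-1}$-orthogonal complement. The blocks $P_1=F/(1-\delta)$ and $P_2^{-1}=\widehat S^{-1}Z$ are right-admissible, and $\rho SP_2^{-1}=\rho Z/(1-\delta)$.

For $\mathbf g\in S\mathcal Q$, the vector $\mathbf q=P_2^{-1}\mathbf g$ lies in $\mathcal Q$, and

$$\|\mathbf q\|\ge c\|\widehat S\mathbf q\|_{H_2^{-1}}\ge c\beta_1\|\mathbf g\|_{H_2^{-1}}.$$

So Lemma 9 applies with $\Lambda=cA^k/\delta$, once $A$ is large enough. For left preconditioning, apply this result to $K^t$ and transpose. □

## 4 Applications

### 4.1 Example: Oseen flow

Let $\Omega\subset\mathbb R^2$ be a convex polygon, and let $\|\cdot\|_j$ denote the norm of $H^j(\Omega)$. We consider the Oseen problem with Dirichlet conditions, given by the forms

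$$a(u,v)=\nu(\nabla u,\nabla v)+(b\cdot\nabla u,v),\qquad-(q,\operatorname{div}v).$$

Here $\nu>0$ and $b\in L^\infty(\Omega)^2$ are fixed, and $a$ is assumed coercive on $H_0^1(\Omega)^2$. This holds if $\operatorname{div}b=0$. From now on constants may depend on $\Omega,\nu,b$ and the family of discretizations.

Let $V^h\times P^h\subset H_0^1(\Omega)^2\times L_0^2(\Omega)$ be an inf-sup stable pair with nodal bases on quasi-uniform meshes, for example the Taylor–Hood pair. We use the inverse inequality $\|v\|_1\le Ch^{-1}\|v\|_0$ on $V^h$, first-order approximation in both spaces, and $n_2\ge ch^{-2}$. Nodal pressure vectors are taken modulo constants, in orthonormal coordinates.

Let $H_1$ be the vector Laplacian stiffness matrix and $H_2$ the pressure mass matrix. We multiply all matrices by $h^{-2}$, which changes neither $T_L$ nor $T_R$. Then (1.2) and (1.4) hold, with $\kappa\le C/h$.

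To verify Definition 2 we need regularity for a complex penalty parameter. For real Lamé coefficients the estimate below is that of Brenner and Sung [2] and Bacuta and Bramble [1].

**Lemma 11.** *Let $0<\phi<\pi/2$. There are $L$ and $C$ such that, if $t\ge0$, or if $|t|\ge L$ and $|\arg t|\le\phi$, the solution $u\in H_0^1(\Omega)^2$ of $-\Delta u-t\nabla\operatorname{div}u=f$ satisfies*

$$\|u\|_2+|t|\,\|\operatorname{div}u\|_1\le C\|f\|_0.$$

**Proof.** Put $p=-t\operatorname{div}u$. Since $\operatorname{Re}t\ge0$, we have $\|u\|_1\le C\|f\|_0$. The function $p$ has mean zero and $\nabla p=f+\Delta u$. So $\|p\|_0\le C\|f\|_0$, and it suffices to bound $\|u\|_2$.

*Standard facts.* At a corner of opening $\omega<\pi$, substitute $u=r^\lambda U(\vartheta)$ and $p=r^{\lambda-1}P(\vartheta)$ in $(-\Delta u+\nabla p,\ \operatorname{div}u+\epsilon p)$, where $\epsilon=1/t$. This defines a pencil

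$$\mathcal L_\epsilon(\lambda):(H^2\cap H_0^1)(0,\omega)^2\times H^1(0,\omega)\to L^2(0,\omega)^2\times H^1(0,\omega).$$

Give $H^j(0,\omega)$ the norm $\sum_{i\le j}(1+|\lambda|)^{j-i}\|V^{(i)}\|_{L^2}$. Then $\|\mathcal L_\epsilon-\mathcal L_0\|\le|\epsilon|$. We use the following facts from [11] and [12, sections 3.1, 5.1]; see also [5, (3.1)].

(a) For $\epsilon\ge0$ the pencil is Fredholm of index zero. Its eigenvalues are the zeros of $\lambda^{-2}\big((1+2\epsilon)^2\sin^2\lambda\omega-\lambda^2\sin^2\omega\big)$.

(b) The eigenvalue $\lambda=1$ of $\mathcal L_0$ is algebraically simple, with eigenvector $(U,P)=(0,1)$.

(c) $\mathcal L_0(\lambda)^{-1}$ is uniformly bounded for $|\operatorname{Re}\lambda|\le1$ and large $|\operatorname{Im}\lambda|$.

(d) For fixed $t>0$, $u\in H^2$ if no corner has an eigenvalue with $0\le\operatorname{Re}\lambda\le1$.

*Bounded real $t$.* On $\operatorname{Re}\lambda=\pm1$ we have $|\sin\lambda\omega|^2=\sin^2\omega+\sinh^2(\omega\operatorname{Im}\lambda)$. By the maximum principle, $|\lambda\sin\omega/\sin\lambda\omega|\le1$ for $|\operatorname{Re}\lambda|\le1$, with equality only at $\lambda=\pm1$.

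By (a) and (d), $-\Delta-t\nabla\operatorname{div}$ is thus an isomorphism from $H^2\cap H_0^1$ to $L^2$ for each $t>0$. It is also one for $t=0$, since $\Omega$ is convex. By continuity in $t$, its inverse is uniformly bounded on every interval $[0,L]$.

*The pencil for small complex $\epsilon$.* In the strip $-1/2\le\operatorname{Re}\lambda\le1$, the only eigenvalue of $\mathcal L_0$ is $1$. Fix a small disc about $1$. By (c) and a Neumann series, $\mathcal L_\epsilon(\lambda)^{-1}$ is uniformly bounded on the rest of the strip and on the boundary of the disc. Inside the disc, analytic perturbation of a simple eigenvalue gives

$$\mathcal L_\epsilon(\lambda)^{-1}=\frac{\mathcal R_\epsilon}{\lambda-\lambda(\epsilon)}+\mathcal H_\epsilon(\lambda).$$

Here $\mathcal H_\epsilon$ is analytic and uniformly bounded, while $\lambda(\epsilon)$ and $\mathcal R_\epsilon$ are analytic in $\epsilon$. Differentiating $(1+2\epsilon)\sin\lambda\omega=\lambda\sin\omega$ gives

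$$\lambda'(0)=\frac{2\sin\omega}{\sin\omega-\omega\cos\omega}>0.$$

Hence $\operatorname{Re}\lambda(\epsilon)\ge1+c|\epsilon|$ for small $\epsilon$ with $|\arg\epsilon|\le\phi$.

By (b) the velocity component of $\mathcal R_0$ vanishes, so that of $\mathcal R_\epsilon$ is $O(|\epsilon|)$. This compensates for the approaching pole. The velocity component of $\mathcal L_\epsilon(\lambda)^{-1}$ is therefore analytic and bounded on the whole strip, uniformly for such $\epsilon$.

*Localization.* Let $\chi$ be a cut-off function. Then

$$-\Delta(\chi u)+\nabla(\chi p)=f',\qquad\operatorname{div}(\chi u)+\epsilon\chi p=g':=u\cdot\nabla\chi,$$

with $\|f'\|_0+\|g'\|_1\le C\|f\|_0$.

Suppose $\chi$ vanishes near all corners. The Lamé operator is strongly elliptic, so $(\chi u,\chi p)\in H^2\times H^1$. The Stokes estimate for smooth boundaries gives

$$\|\chi u\|_2+\|\chi p\|_1\le C(\|f\|_0+|\epsilon|\,\|\chi p\|_1),$$

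and the last term is absorbed for small $\epsilon$.

Suppose instead that $\chi$ localizes to one corner and equals $1$ near it. Then $g'$ vanishes near that corner, and the Mellin transforms of $r^2f'$ and $rg'$ are analytic for $\operatorname{Re}\lambda<1$. Their $L^2$ norms on the lines $\operatorname{Re}\lambda=\beta\in[-1/2,1)$ are at most $C\|f\|_0$.

For $-1/2\le\operatorname{Re}\lambda<0$, the transform of $\chi u$ is the velocity component of $\mathcal L_\epsilon(\lambda)^{-1}$ applied to these data. It therefore extends analytically to $\operatorname{Re}\lambda<1$, with the same bound on vertical lines. The Paley–Wiener theorem and Parseval's identity give

$$\|r^{1-\beta}\nabla^2(\chi u)\|_0\le C\|f\|_0,$$

uniformly in $\beta<1$. Let $\beta\to1$ and sum over a partition of unity. □

**Lemma 12.** *The pair $(K,H_2)$ is $\phi$-regular for every $\phi<\pi/2$. The constant $M$ is independent of $h$ and $\phi$, and $L$ is independent of $h$.*

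**Proof.** Represent $\mathbf f$ by $f_h\in V^h$, through $\mathbf f_i=h^{-2}(f_h,\varphi_i)$ for the basis functions $\varphi_i$. Then $\|\mathbf f\|$ is uniformly equivalent to $h^{-1}\|f_h\|_0$.

Let $\Pi$ be the $L^2$ projection onto $P^h$, and let $\operatorname{Re}t\ge0$. We have $(I+tW)^{-1}\mathbf f=F\mathbf u$, where $\mathbf u$ is the coefficient vector of the solution $u_h\in V^h$ of

$$a(u_h,v)+t(\Pi\operatorname{div}u_h,\operatorname{div}v)=(f_h,v)\qquad\forall v\in V^h.$$

Let $u\in H_0^1(\Omega)^2$ solve the corresponding continuous problem, without $\Pi$. Coercivity bounds $\|u\|_1$, so the convection term can be moved to the right-hand side. For $t/\nu$ in the range of Lemma 11,

$$\|u\|_2+|t|\,\|\operatorname{div}u\|_1\le C\|f_h\|_0.$$

Inf-sup stability provides $u_I\in V^h$ with $\Pi\operatorname{div}u_I=\Pi\operatorname{div}u$ and $\|u-u_I\|_1\le Ch\|u\|_2$. The difference $e=u_h-u_I$ satisfies

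$$a(e,v)+t(\Pi\operatorname{div}e,\operatorname{div}v)=a(u-u_I,v)+t\big((I-\Pi)\operatorname{div}u,\operatorname{div}v\big).$$

Testing with $e$ and taking real parts gives $\|u-u_h\|_1\le Ch\|f_h\|_0$, uniformly in $t$. By the inverse inequality,

$$|a(u_h,v)|\le|a(u,v)|+Ch\|f_h\|_0\|v\|_1\le C\|f_h\|_0\|v\|_0\qquad\forall v\in V^h.$$

That is, $\|F\mathbf u\|\le C\|\mathbf f\|$. On the half-line $t\ge0$ the constant may be taken from the case $\phi=\pi/4$.

For $t=0$, the vector $W\mathbf f$ represents the functional

$$(\Pi\operatorname{div}u_h,\operatorname{div}v)=(\Pi\operatorname{div}u_h-\operatorname{div}u,\operatorname{div}v)-(\nabla\operatorname{div}u,v).$$

The same estimates bound this by $C\|f_h\|_0\|v\|_0$. Hence $\|W\|\le C$. □

Theorem 7 and Lemma 12 now give our main result, with $\delta_*=1/(8M)$.

**Theorem 13.** *For the discrete Oseen problem above there is $\delta_*>0$, independent of $h$, with the following property. Let $P_2=H_2$ and $\|I-FP_1^{-1}\|\le\delta_*$. For every $\rho>0$ and $\alpha\in(0,1)$, and every initial guess that satisfies the discrete constraint, Euclidean GMRES for $KP_R^{-1}$ satisfies*

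$$\|\mathbf r^k\|\le Ck^{-\alpha}\|\mathbf r^0\|,\qquad k\ge1.$$

*The constant $C$ is independent of $h$, $P_1$, the right-hand side and the initial guess.*

**Remark 3.** With homogeneous boundary data, the zero initial guess satisfies the constraint. The hypothesis on $P_1$ is a Euclidean residual contraction, of the kind that classical multigrid theory provides for a fixed number of cycles under elliptic regularity [9].

**Remark 4.** Suppose that $\|I-FP_1^{-1}\|_{H_1^{-1}}$ is also small. By Lemma 1, $P_1,H_2$ are then right-admissible for suitable $\beta_1,\beta_2$, so (3.3) holds as well. The same argument gives left-admissibility when $\|I-P_1^{-1}F\|_{H_1}$ is small. For a fixed load $0\ne f\in L^2$ and zero initial guess,

$$\limsup_{h\to0}\kappa(\mathbf f)\le C\|f\|_0/\|f\|_{H^{-1}(\Omega)}.$$

So (3.4) gives mesh-independent geometric convergence for left preconditioning with such data.

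### 4.2 Arbitrary initial guesses

Let $\Theta_\ell$ be the spectral projector of $H_1$ for eigenvalues at most $\ell^2$. It is orthogonal in both the Euclidean and the $H_1^{-1}$-inner product. By the min-max principle and Weyl's law,

$$\operatorname{rank}\Theta_\ell\le C\ell^2,\qquad\text{and also}\qquad\|\mathbf f\|\ge\ell\,\|(I-\Theta_\ell)\mathbf f\|_{H_1^{-1}}. \tag{4.1}$$

**Theorem 14.** *Fix $\rho>0$ and a tolerance $\varepsilon\in(0,1)$, and let $0\le\delta\le\delta_0$. For the discrete Oseen problem, let $N$ be the largest number of Euclidean GMRES steps needed to reach $\|\mathbf r^k\|\le\varepsilon\|\mathbf r^0\|$, over all $\mathbf r^0$ and all right-admissible pairs of accuracy $\delta$. Then*

$$c\big(1+\log(1+\delta/h)\big)\le N\le C\big(1+\log(1+\delta/h)\big).$$

*The same holds for left preconditioning.*

**Proof.** The upper bound is Theorem 5.

For the lower bound, choose $\ell=c/h$ so that $\operatorname{rank}\Theta_\ell\le n_2/2$. On the kernel of $\Theta_\ell B^t$, (4.1) and (1.2b) give $\|B^t\mathbf q\|\ge ch^{-1}\|\mathbf q\|$. So $B$ has at least $n_2/2$ singular values of size at least $c/h$. Theorem 10 then gives stagnation for $k$ steps whenever $1\le k\le n_2/2$ and $A^k\le c\delta/h$. Since $n_2\ge ch^{-2}$ and $N\ge1$, the claim follows. □

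The block $P_2$ in this proof was constructed for the purpose. The last result shows that mesh independence also fails for the mass matrix. Hence the restriction on the initial guess in Theorem 13 cannot be dropped.

**Theorem 15.** *Let $b=0$, $\rho>0$, $P_2=H_2$ and $P_1=F/(1-\delta)$, with $0<\delta\le1/2$ fixed. For each $k$ and all sufficiently small $h$, Euclidean GMRES stagnates for $k$ steps from some $\mathbf r^0$. This holds for both left and right preconditioning.*

**Proof.** All blocks are symmetric, so $T_L=T_R^t$ and it suffices to treat $T_R$.

The matrix $\nu H_2^{-1}S$ represents $\mathcal S_h=\Pi\operatorname{div}\Delta_h^{-1}\nabla\Pi$, where $\Delta_h^{-1}$ is the Galerkin inverse of the Dirichlet Laplacian. These are self-adjoint contractions on $L_0^2(\Omega)$, and they converge strongly to $\mathcal S=\operatorname{div}\Delta^{-1}\nabla$. By [5, Theorem 3.3], the essential spectrum of $\mathcal S$ contains

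$$\Big[\frac12-\frac{\sin\omega}{2\omega},\ \frac12+\frac{\sin\omega}{2\omega}\Big]$$

for each corner angle $\omega$. Fix $k$ open subintervals of this interval, at positive distances from one another.

If $\psi\ne0$ is continuous and supported in one of them, then $\psi(\mathcal S_h)$ converges strongly to an operator of infinite rank. So the number of eigenvalues of $\mathcal S_h$ in each subinterval tends to infinity.

Let $\mathbf q$ run through an $H_2$-orthonormal eigenbasis of $H_2^{-1}S$. The vectors $B^t\mathbf q$ are $H_1^{-1}$-orthogonal, with norms at most $C_1$. For fixed $\ell$, Bessel's inequality and (4.1) give

$$\sum_{\mathbf q}\|\Theta_\ell B^t\mathbf q\|^2_{H_1^{-1}}\le C\ell^2.$$

For small $h$, each subinterval therefore supplies an eigenvector $\mathbf q_j$ with $\|\Theta_\ell B^t\mathbf q_j\|_{H_1^{-1}}\le C_2/(2\sqrt k)$. On the span of these eigenvectors, (4.1) and (1.2b) give

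$$\|B^t\mathbf q\|\ge\tfrac12\ell C_2\|\mathbf q\|_{H_2}.$$

Apply Lemma 9 with $\mathbf g_j=H_2\mathbf q_j$ and $\Lambda=\rho\ell C_2/2$, having chosen $\ell$ large enough. □

## 5 Conclusions

For the Oseen problem on a convex polygon with quasi-uniform meshes, the question in [13] has a two-sided answer. Natural-norm optimality carries over to Euclidean GMRES, for all admissible blocks and all initial guesses, exactly when the inner accuracy is $O(h)$. At small fixed accuracy it still carries over in two cases of practical interest. One is left preconditioning with a fixed $L^2$ load and zero initial guess. The other is right preconditioning with the pressure mass matrix and an initial guess that satisfies the constraint, where the mesh-independent bound is algebraic.

Some questions remain. Theorem 8 bounds the exponent for the class of matrices in Theorem 7; we have not proved that finite element matrices attain this bound, nor treated the endpoint $\alpha=1$. Theorem 13 concerns unrestarted GMRES with a fixed linear inner solver, and its constants depend on the viscosity.
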